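\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\an}{\alpha_n}
\newcommand{\bn}{\beta_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\Ut}{\widetilde U_h^k}

\title{Learning with minibatch Wasserstein:\\ uniform deviation bounds and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
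\maketitle

\begin{abstract}
Minibatch optimal transport replaces one large transport problem by an average of small ones, and it is a common loss for fitting a model to data. The deviation bound of Fatras et al.\ (2020) for this loss, like its later extensions, concerns two distributions fixed in advance. It therefore does not apply to a trained model. We prove a bound that holds for all models at once. Consider $n$ data points, batches of size $m$, and a Euclidean or squared Euclidean cost bounded by $M$. The largest deviation over all target distributions is at most of order $M\min\{1,\sqrt{m\log(2m)/n}\}$ in every dimension, and no estimator has a better dimension-free rate. For the entropic loss and the Sinkhorn divergence at fixed regularization, the uniform rate is $n^{-1/2}$ for every batch size and dimension. In a fixed dimension $d\ge3$, the exact order for the unregularized Euclidean cost is $m^{1/2-1/d}n^{-1/2}$.
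\end{abstract}

\section{Introduction}

Many learning problems amount to bringing a model distribution $\beta$ close to a data distribution $\alpha$ that is known only through $n$ samples. Optimal transport (OT) losses are a popular measure of closeness. Since they are expensive, they are usually evaluated on $k$ pairs of minibatches of size $m$ and then averaged \citep{genevay18}.

\citet{fatras20} analyzed this practice by viewing the average $\Ut(\an,\bn)$ as an incomplete U-statistic with mean $U_h(\alpha,\beta)$, where $h$ is the OT loss used on each pair of batches. Their main theorem states that, for fixed compactly supported $\alpha$ and $\beta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\Ut(\an,\bn)-U_h(\alpha,\beta)|\le M_h'\left(\sqrt{\frac{\log(2/\delta)}{2\lfloor n/m\rfloor}}+\sqrt{\frac{2\log(2/\delta)}{k}}\right),
\end{equation}
where $M_h'$ grows at most like $\log m$. The dimension does not appear, which suggests that the loss is suited to learning in high dimension. However, a trained model is a function of the data, and \eqref{eq:old} says nothing about it. A union bound over the model parameters would bring back their number, which often exceeds $n$.

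In this paper we determine the largest deviation over \emph{all} distributions $\beta$. For the unregularized loss, its dimension-free order is exactly $\min\{1,\sqrt{m\log(2m)/n}\}$, and the lower bound holds for every estimator. Thus no model, however large, can overfit the minibatch loss when $n\gg m\log m$, and this condition cannot be weakened. We also treat the two entropic losses covered by \eqref{eq:old}, and we give the rates in fixed dimension. For a fixed $\beta$, our bound is smaller than \eqref{eq:old} by a factor of order $\sqrt m$.

Section 2 reviews OT losses and earlier bounds. Section 3 gives definitions, two examples and the basic properties, and then states the deviation bounds and their optimality. The proofs are in the supplementary material.

\section{Wasserstein losses and their sample complexity}

\paragraph{Wasserstein distance}
Let $\X$ be a compact metric space and $c:\X^2\to[0,M]$ a continuous cost. Let $\mathcal D_m$ be the set of $m\times m$ doubly stochastic matrices. For two batches $A=(a_i)$ and $B=(b_j)$ in $\X^m$, and for $\eps\ge0$, set
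\begin{equation}\label{eq:W}
W_\eps(A,B)=\frac1m\min_{P\in\mathcal D_m}\sum_{i,j}P_{ij}\big(c(a_i,b_j)+\eps\log(mP_{ij})\big).
\end{equation}
The Wasserstein loss is $W=W_0$. On full samples and for the Euclidean cost, it has the slow rate $n^{-1/d}$ in dimension $d\ge3$ \citep{weed19}. For this reason it does not generalize from polynomially many samples \citep{arora17}.

\paragraph{Entropic regularization}
For $\eps>0$, \eqref{eq:W} is the entropic loss of \citet{cuturi13}. The Sinkhorn divergence is $S_\eps(A,B)=W_\eps(A,B)-\frac12W_\eps(A,A)-\frac12W_\eps(B,B)$. On full samples both converge at rate $n^{-1/2}$, with constants that deteriorate as $\eps\to0$ \citep{genevay19,rigollet25}.

\paragraph{Minibatch Wasserstein}
The bound \eqref{eq:old} was extended to unbounded and non-uniform distributions by \citet{fatras21a}, and to unbalanced transport by \citet{fatras21b}. The distance to the exact transport cost was studied by \citet{sommerfeld19} and \citet{boite26}. These results concern a fixed pair of distributions. In that setting the factor $\sqrt m$ in \eqref{eq:old} can be removed by bounded differences \citep{mcdiarmid89}; see \citet{weed19} for full samples and \citet{maurer22} for incomplete U-statistics. We use this standard argument and do not count it as a contribution.

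\paragraph{Uniform bounds}
Uniform bounds for U-statistics and other nonlinear statistics were given by \citet{clemencon16}, \citet{maurer19} and, for growing order, \citet{minsker26}. They require control of the complexity of the class of kernels, which is the difficulty here. The closest result in transport is due to \citet{portales25}. They obtain the rate $\sqrt{N/n}$, in a fixed dimension, for full transport to measures with $N$ atoms. A related function class occurs in clustering with $N$ centers in a Hilbert space, where the rate is $\sqrt{N/n}$ up to logarithms \citep{bartlett98,fefferman16,foster19}. There \citet{appert21} prove the bound $\log(n/N)\sqrt{N\log N/n}$. Both problems reduce to ordinary empirical processes, whereas the minibatch loss is a U-process of order $m$. We know of no earlier bound for it that is uniform over all targets and free of the dimension.

\section{Minibatch Wasserstein for trained models}

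\subsection{Notations and definitions}

\paragraph{Notations}
The data $X_1,\dots,X_n$ are iid with law $\alpha$, and $1\le m\le n$. We write $\alpha_r$ for the empirical distribution of $r$ such variables. The letter $C$ denotes a universal constant and $C_d$ a constant depending only on $d$; both may change from line to line. We set $M_h=M$ for $h\in\{W,W_\eps\}$ and $M_h=2M$ for $h=S_\eps$.

A \emph{trained model} is a distribution $\beta$ on $\X$ that is an arbitrary measurable function of $X_1,\dots,X_n$. Given the data, $Y_1,\dots,Y_n$ are iid with law $\beta$, and $\bn$ is their empirical distribution.

\begin{definition}[Minibatch losses, \citealp{fatras20}]
For $h\in\{W,W_\eps,S_\eps\}$, the continuous and semi-discrete losses are
\[
U_h(\alpha,\beta)=\E_{A\sim\alpha^{\otimes m},\,B\sim\beta^{\otimes m}}h(A,B),\qquad
U_h(\an,\beta)=\binom nm^{-1}\sum_{|I|=m}\E_{B\sim\beta^{\otimes m}}h(X_I,B).
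\]
The subsampled loss is $\Ut(\an,\bn)=\frac1k\sum_{l=1}^kh(X_{I_l},Y_{J_l})$. Here the $I_l,J_l$ are uniform $m$-subsets of $\{1,\dots,n\}$, independent of each other and of the samples.
\end{definition}

\begin{definition}[Uniform deviation]
We set
\[
\Delta_h=\sup_{B\in\X^m}\Big|\binom nm^{-1}\sum_{|I|=m}h(X_I,B)-\E_{A\sim\alpha^{\otimes m}}h(A,B)\Big|.
\]
\end{definition}

Averaging over $B$ gives $|U_h(\an,\beta)-U_h(\alpha,\beta)|\le\Delta_h$ for every $\beta$.

\begin{definition}[Hilbertian cost]
The cost is Hilbertian if $c(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ from $\X$ to a Hilbert space.
\end{definition}

The cost $|x-y|^p$ on $\R^d$ is Hilbertian for all $0<p\le2$ and all $d$ \citep{schoenberg38}.

\subsection{Illustration on simple examples}

\paragraph{A fixed target}
Let $\beta=\delta_y$, and let $c(X_1,y)$ be uniform on $\{0,M\}$. For $h=W$ or $W_\eps$, the loss $h(A,B)$ is the mean of $c(\cdot,y)$ over $A$. Hence
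\[
\operatorname{Var}\Ut(\an,\bn)=\frac{M^2}4\Big(\frac1{km}+\frac{k-1}{kn}\Big)\ge\frac{M^2}8\Big(\frac1n+\frac1{km}\Big).
\]
We will see that this is the worst possible order for a fixed target.

\paragraph{A target that memorizes the data}
Let $m=n$, and let $\alpha$ be uniform on a very large number of points at mutual cost $M$. Take for $\beta$ the uniform distribution on the data. When the data are distinct, $U_W(\an,\beta)=M(1-1/n)^n\le M/e$, while $U_W(\alpha,\beta)$ is close to $M$. So for a trained model the deviation need not decay with $n$, and its size must depend on $m$.

\subsection{Basic properties}

For $Z\in\X^{m-1}$, we call \emph{sections} the functions in
\[
\F_Z=\{x\mapsto mW_\eps((x,Z),B):B\in\X^m\}.
\]
For a signed measure $\nu$ we write $\|\nu\|_\F=\sup_{f\in\F}|\int f\,d\nu|$.

\begin{proposition}[Stability and sections]\label{prop:basic}
Replacing one point of $A$ or of $B$ changes $h(A,B)$ by at most $M_h/m$. When $\eps=0$, every section equals $x\mapsto\min_{j\le m}\{c(x,b_j)+w_j\}$ up to an additive constant, for some $w\in[0,M]^m$.
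\end{proposition}

The next property reduces the U-process of order $m$ to an ordinary empirical process. It loses only a factor $2$, whereas the blocking argument behind \eqref{eq:old} replaces $n$ by $n/m$.

\begin{proposition}[Reduction to sections]\label{prop:red}
Let $\eps\ge0$. If $\E\|\alpha_r-\alpha\|_{\F_Z}\le L/\sqrt r$ for all $Z$ and all $r\ge1$, then $\E\Delta_{W_\eps}\le2L/\sqrt n$. Moreover, $\E\Delta_{S_\eps}\le\E\Delta_{W_\eps}+M/(2\sqrt n)$.
\end{proposition}

\subsection{Uniform convergence}

\begin{theorem}[Uniform deviation bound]\label{thm:main}
Let $c$ be Hilbertian and $\delta\in(0,1)$. For a suitable universal constant $C$, set
\[
R_W=CM\min\Big\{1,\sqrt{\frac{m\log(2m)}n}\Big\},\qquad
R_{W_\eps}=R_{S_\eps}=CM\min\Big\{\frac{e^{CM/\eps}}{\sqrt n},\Big(\frac{m\log(2m)}n\Big)^{1/4}\Big\}.
\]
The following statements hold for $h\in\{W,W_\eps,S_\eps\}$.
\begin{enumerate}
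\item[(i)] We have $\E\Delta_h\le R_h$. With probability at least $1-\delta$,
\[
\sup_\beta|U_h(\an,\beta)-U_h(\alpha,\beta)|\le R_h+M_h\sqrt{\frac{\log(1/\delta)}{2n}},
\]
where the supremum is over all distributions on $\X$.
\item[(ii)] For every trained model $\beta$ and every $k\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
|\Ut(\an,\bn)-U_h(\alpha,\beta)|\le R_h+M_h\sqrt{\Big(\frac1n+\frac1{km}\Big)\log\frac2\delta}.
\end{equation}
\item[(iii)] If $\beta$ does not depend on the data, then \eqref{eq:new} holds without $R_h$, and $c$ need not be Hilbertian.
\end{enumerate}
\end{theorem}

The main point is the bound on $\E\Delta_h$. For $h=W$, Propositions \ref{prop:basic} and \ref{prop:red} reduce it to the complexity of maxima of $m$ linear forms. The clustering bounds quoted above contain logarithms of $n$, so the appendix proves the estimate in the form we need. For the entropic losses, a section is not such a maximum, because the point $x$ moves the dual potentials. We show that it moves them by $O(1/m)$, which compensates for the $m^2$ parameters of the plan.

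\subsection{Optimality and fixed dimension}

Could another estimator do better than the minibatch average? Define the minimax risk
\[
\mathcal M(\X,c)=\inf_{\widehat U}\,\sup_\alpha\,\E\sup_\beta|\widehat U(\beta)-U_W(\alpha,\beta)|,
\]
where $\widehat U$ is any estimator based on $X_1,\dots,X_n$. Clearly $\mathcal M(\X,c)\le\sup_\alpha\E\Delta_W$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $c(x,y)=|x-y|^p$ with $p\in\{1,2\}$. For all $1\le m\le n$ and $M>0$, there is a finite subset $\X$ of a Euclidean space on which $c\le M$ and
\[
\mathcal M(\X,c)\ge C^{-1}M\min\Big\{1,\sqrt{\frac{m\log(2m)}n}\Big\}.
\]
\end{theorem}

Thus $R_W$ is optimal up to a universal constant, logarithm included. The first example of Section 3.2 shows that the dependence on $n$, $k$ and $m$ of the other term in \eqref{eq:new} is also optimal. In the proof of Theorem \ref{thm:lower}, each target point is close to about $\log m$ source points. There are enough possible target points to select only those whose neighbors are all misestimated in the same direction.

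The theorem also shows that an entropic bound of order $n^{-1/2}$, valid for all $m$, needs a constant exponential in $M/\eps$. Indeed, $0\le W_\eps-W\le\eps\log m$ gives $\Delta_{W_\eps}\ge\Delta_W-\eps\log m$. With $C$ as in Theorem \ref{thm:lower} and $m=n=\lfloor e^{M/(2C\eps)}\rfloor\ge2$, we get $\sup_\alpha\E\Delta_{W_\eps}\ge M/(2C)$.

In a fixed dimension the dependence on $m$ is milder.

\begin{theorem}[Fixed dimension]\label{thm:dim}
Let $\X=[0,1]^d$ and $c(x,y)=|x-y|^p$, with $p\in\{1,2\}$ and $d>2p$. For all $\alpha$, all $\eps$ and $h\in\{W,W_\eps,S_\eps\}$,
\[
\E\Delta_h\le C_d\frac{(m\log(2m))^{1/2-p/d}}{\sqrt n},\qquad\text{while}\qquad
\mathcal M(\X,c)\ge C_d^{-1}\frac{m^{1/2-p/d}}{\sqrt n}.
\]
For $p=1$ and $h=W$, the upper bound holds without the logarithm. These upper bounds can replace $R_h$ in Theorem \ref{thm:main}.
\end{theorem}

For the Euclidean cost, the exact order therefore goes from $n^{-1/2}$ at $m=1$ to the classical $n^{-1/d}$ at $m=n$.

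\subsection{Data fitting}

Comparing the two losses at the trained model and at any competitor, Theorem \ref{thm:main}(i) gives the following guarantee.

\begin{corollary}[Generalization]
Let $c$ be Hilbertian and let $(\beta_\lambda)_{\lambda\in\Lambda}$ be any family of distributions on $\X$. Suppose that $\hat\lambda$ minimizes $U_h(\an,\beta_\lambda)$ up to an error $\eta$. With probability at least $1-\delta$,
\[
U_h(\alpha,\beta_{\hat\lambda})\le\inf_{\lambda\in\Lambda}U_h(\alpha,\beta_\lambda)+\eta+2R_h+M_h\sqrt{\frac{2\log(1/\delta)}n}.
\]
\end{corollary}

No regularity of the generator is needed, and its number of parameters plays no role. The guarantee concerns the population minibatch loss. It does not remove the bias of that loss relative to exact transport.

\section{Conclusion}

We extended the deviation bound for minibatch OT from one fixed target to all targets at once. We found the exact dimension-free order for the Wasserstein loss, and the exact order in fixed dimension $d\ge3$ for the Euclidean cost. Some questions remain. We do not know whether the exponent $1/4$ in the entropic bound that is uniform in $\eps$ can be raised to $1/2$. Theorem \ref{thm:dim} leaves a logarithmic gap for $p=2$. Finally, our bounds assume that the cost is fixed and that the $k$ evaluation batches are drawn after the model is chosen.

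\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\paragraph{Outline.}
Section A collects standard tools, then proves the basic properties and Theorem \ref{thm:main}. Section B proves Theorem \ref{thm:lower}, and Section C proves Theorem \ref{thm:dim}.

\section{Formalism and upper bounds}

\subsection{Definitions and tools}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and set
\[
\Rad_r(\F)=\sup_{x_1,\dots,x_r}\E\sup_{f\in\F}\sum_{i=1}^r\xi_if(x_i).
\]
If some $f_0\in\F$ has oscillation at most $M$, symmetrization of the class $\F-f_0$, which contains $0$, gives
\begin{equation}\label{eq:sym}
\E\|\alpha_r-\alpha\|_\F\le4\Rad_r(\F)/r+M/\sqrt r.
\end{equation}
The left side does not change if each function is shifted by its own constant.

Taking a convex hull does not change $\Rad_r$. Composing with an $L$-Lipschitz real function multiplies it by at most $L$ \citep{ledoux91}. We also use the following consequence of the vector contraction inequality of \citet{maurer16}. Suppose that $|F_i(s)-F_i(s')|\le\|v_i(s)-v_i(s')\|_2$ for all $i,s,s'$, where the $v_i$ are vector-valued. Then
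\begin{equation}\label{eq:vec}
\E\sup_s\sum_i\xi_iF_i(s)\le\sqrt2\sum_l\E\sup_s\sum_i\xi_i\,v_i(s)_l.
\end{equation}
The Donsker--Varadhan inequality states that $\int f\,d\nu\le\mathrm{KL}(\nu|\nu')+\log\int e^fd\nu'$.

Finally, let $c$ be Hilbertian. Translating and rescaling $\Phi$, write $c(x,y)=M\|\Phi(x)-\Phi(y)\|^2$ with $\|\Phi\|\le1$. For $w\in[0,M]$, the vectors
\[
\varphi(x)=\tfrac12\big(\|\Phi(x)\|^2,\,1,\,\sqrt2\,\Phi(x)\big),\qquad
\psi(y,w)=\tfrac13\big(1,\,\|\Phi(y)\|^2+w/M,\,-\sqrt2\,\Phi(y)\big)
\]
lie in the unit ball of a Hilbert space $\HH$, and
\begin{equation}\label{eq:lift}
c(x,y)+w=6M\langle\varphi(x),\psi(y,w)\rangle.
\end{equation}
In particular, $\Rad_r(\{c(\cdot,y):y\in\X\})\le6M\sqrt r$.

\subsection{Basic properties}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The rows of $P$ in \eqref{eq:W} sum to $1$. So replacing a cost matrix $(c_{ij})$ by $(c'_{ij})$ changes $W_\eps$ by at most
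\begin{equation}\label{eq:stab}
\frac1m\sum_i\max_j|c_{ij}-c'_{ij}|,
\end{equation}
and the same holds with rows and columns exchanged. Replacing one point of $A$ thus changes $W_\eps(A,B)$ by at most $M/m$ and $W_\eps(A,A)$ by at most $2M/m$. The case of $B$ is symmetric, and the first claim follows.

For $\eps=0$, the minimum is attained at a permutation. Hence $mW((x,Z),B)=\min_j\{c(x,b_j)+w_j\}$, where $w_j$ is the optimal cost of assigning $Z$ to $B$ without $b_j$. Subtract $\min_jw_j$ from all the weights. The minimum is then at most $M$, so truncating the weights at $M$ does not change it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let $X'_1,\dots,X'_m$ be iid with law $\alpha$, all independent of the data. For $0\le i\le m$, set
\[
G_i(B)=\E\big[W_\eps\big((X_{\pi(1)},\dots,X_{\pi(i)},X'_{i+1},\dots,X'_m),B\big)\,\big|\,X_1,\dots,X_n\big].
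\]
Then $\Delta_{W_\eps}=\sup_B|G_m(B)-G_0(B)|$.

Let $Z^i=(X_{\pi(1)},\dots,X_{\pi(i-1)},X'_{i+1},\dots,X'_m)$. Let $\nu_i$ be the empirical distribution of the $n-i+1$ data points whose indices are not among $\pi(1),\dots,\pi(i-1)$. Given the data, these indices and $Z^i$, the point $X_{\pi(i)}$ has law $\nu_i$ and $X'_i$ has law $\alpha$. Since $W_\eps$ does not depend on the order of a batch,
\[
\sup_B|G_i(B)-G_{i-1}(B)|\le\frac1m\E\big[\|\nu_i-\alpha\|_{\F_{Z^i}}\,\big|\,X_1,\dots,X_n\big].
\]
Now take expectations and condition only on $\pi$ and $Z^i$. The atoms of $\nu_i$ are then iid with law $\alpha$, so
\[
\E\Delta_{W_\eps}\le\frac Lm\sum_{r=n-m+1}^nr^{-1/2}\le\frac Ln\sum_{r=1}^nr^{-1/2}\le\frac{2L}{\sqrt n}.
\]

In $\Delta_{S_\eps}$, the term $W_\eps(B,B)$ cancels. The average of $\frac12W_\eps(X_I,X_I)$ does not depend on $B$, and it changes by at most $M/n$ when one data point is replaced. Its variance is therefore at most $M^2/(4n)$.
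\end{proof}

\subsection{The Wasserstein loss}

The proof of the next lemma is a chaining argument in terms of information, in the spirit of \citet{asadi18}. It uses partitions that trade variance against entropy, as in \citet{eldan20}, and the selection bound of \citet{russo16}.

\begin{lemma}[Maxima of linear forms]\label{lem:max}
If $x_1,\dots,x_r$ lie in the unit ball of a Hilbert space $\HH$, then
\[
\E\sup_{\|y_1\|,\dots,\|y_m\|\le1}\ \sum_{i=1}^r\xi_i\max_{j\le m}\langle x_i,y_j\rangle\le C\sqrt{rm\log(2m)}.
\]
\end{lemma}

\begin{proof}
We may assume that the $x_i$ span $\HH$. Let $\yy=(y_1,\dots,y_m)$ be a maximizer, viewed as a random vector of $\HH^m$ on the finite space $\{\pm1\}^r$. Write $f_i(\yy)=\max_j\langle x_i,y_j\rangle$. We use coordinates in an orthonormal eigenbasis of
\[
\Gamma=\frac1r\sum_ix_i\otimes x_i+\frac1m\sum_j\E\,y_j\otimes y_j.
\]
Its eigenvalues $\gamma_l>0$ satisfy $\sum_l\gamma_l\le2$. For all $z\in\HH$ and all $l$,
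\begin{equation}\label{eq:gamma}
\sum_i\langle x_i,z\rangle^2\le r\sum_l\gamma_lz_l^2,\qquad\sum_j\E y_{jl}^2\le m\gamma_l.
\end{equation}
Set $v_t=2m\,4^{-t}$ for integers $t\ge0$. At stage $t$, call the coordinate $l$ \emph{large} if $\gamma_l>mv_t$, \emph{small} if $\gamma_l\le v_t/m$, and \emph{intermediate} otherwise. All coordinates are small at stage $0$. Each is intermediate during at most $1+\log_2m$ stages.

\emph{Step 1: partitions.}
For a partition $\PP$ of $\{\pm1\}^r$, let $\Ent(\PP)$ be its Shannon entropy and let $D(\PP)=\E\|\yy-\E[\yy|\PP]\|^2$. Let $\PP_0$ be trivial. For $t\ge1$, refine $\PP_{t-1}$ by the integers $\lfloor y_{jl}\sqrt{\gamma_l}/v_t\rfloor$, for all $j$ and all large $l$, and call the result $\PP_t'$. Then let $\PP_t$ minimize $D+v_t\Ent$ among the refinements of $\PP_t'$.

Write $H_t=\Ent(\PP_t)$ and $\yy^t=\E[\yy|\PP_t]$. Eventually every coordinate is large and the rounding separates the finitely many values of $\yy$. Hence $\yy^t=\yy$ for large $t$.

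Minimality gives $v_t(H_t-\Ent(\PP'_t))\le D(\PP_{t-1})-D(\PP_t)$. These terms sum to at most $D(\PP_0)\le m$. An integer variable $N$ has entropy at most $C\log(2+\E N^2)$. By \eqref{eq:gamma} and concavity of the logarithm,
\[
\sum_tv_t\big(\Ent(\PP'_t)-H_{t-1}\big)\le Cm\sum_l\sum_{t:\,v_t<\gamma_l}v_t\log(2+\gamma_l/v_t)\le Cm\sum_l\gamma_l.
\]
Since $v_t$ is geometric, we obtain
\begin{equation}\label{eq:ent}
\sum_{t\ge1}v_tH_t=\frac43\sum_{t\ge1}v_t(H_t-H_{t-1})\le Cm.
\end{equation}

\emph{Step 2: residuals are sub-Gaussian.}
Fix $t\ge1$, a cell $E$ of $\PP_t$ and a unit vector $\boldsymbol w\in\HH^m$. Set $\zeta=\langle\boldsymbol w,\yy-\yy^t\rangle$. For $z>0$, let $q=\Prob(\zeta\ge z\,|\,E)$. Splitting $E$ along this event lowers $D$ by at least $\Prob(E)qz^2$. It raises the entropy by at most $\Prob(E)q\log(e/q)$. By minimality, $q\le e^{1-z^2/v_t}$. The same holds for $-\zeta$, and integration gives
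\[
\E\big[e^{\zeta^2/(2v_t)}\,\big|\,E\big]\le1+2e\le e^2.
\]
By Jensen's inequality, this bound also holds for $\langle\boldsymbol w,\yy^{t+1}-\yy^t\rangle=\E[\zeta|\PP_{t+1}]$.

Let $J$ be any random index in $\{1,\dots,m\}$, and set $I_t(J)=\Ent(J|\PP_t)-\Ent(J|\PP_{t+1})$. Then $\sum_tI_t(J)\le\log m$. Within each cell of $\PP_t$, apply the Donsker--Varadhan inequality to the joint law of $(J,\PP_{t+1})$ and the product of its marginals. For every fixed $x\in\HH$, this gives
\[
\E\langle x,y_J^{t+1}-y_J^t\rangle^2\le2v_t\|x\|^2(2+I_t(J)).
\]
We add up these increments with the Minkowski and Cauchy--Schwarz inequalities:
\begin{equation}\label{eq:select}
\E\langle x,y_J-y_J^t\rangle^2\le4v_t\|x\|^2\sum_{u\ge0}2^{-u}\big(2+I_{t+u}(J)\big).
\end{equation}

\emph{Step 3: approximation errors.}
Set $V_t=\sum_i\E(f_i(\yy)-f_i(\yy^t))^2$. We claim that
\begin{equation}\label{eq:var}
\sum_{t\ge0}V_t/v_t\le Cr\log(2m).
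\end{equation}
Let $J_i$ and $J_i^t$ be the first indices attaining $f_i(\yy)$ and $f_i(\yy^t)$. The difference $f_i(\yy)-f_i(\yy^t)$ lies between the values of $\langle x_i,y_J-y_J^t\rangle$ at $J=J_i^t$ and at $J=J_i$. Split $x_i$ into its large, small and intermediate coordinates. Up to a constant factor, it suffices to bound the three contributions separately.

For the first two, we bound the square at the index $J$ by the sum of the squares over all $j$, and we use \eqref{eq:gamma}. On large coordinates $|y_{jl}-y_{jl}^t|\le v_t/\sqrt{\gamma_l}$. Their contribution to \eqref{eq:var} is thus at most
\[
rm\sum_l\sum_{t:\,v_t<\gamma_l/m}v_t\le Cr.
\]
On small coordinates we use $\sum_j\E(y_{jl}-y_{jl}^t)^2\le m\gamma_l$. Their contribution is at most
\[
rm\sum_l\gamma_l^2\sum_{t:\,v_t\ge m\gamma_l}v_t^{-1}\le Cr.
\]
To the intermediate part $x_{i,t}$ of $x_i$, which vanishes at $t=0$, we apply \eqref{eq:select}. We have $\|x_{i,t}\|\le1$ and $\sum_t\|x_{i,t}\|^2\le1+\log_2m$. Moreover, $I_{t+u}(J_i^t)=0$ and $\sum_{t,u}2^{-u}I_{t+u}(J_i)\le2\log m$. So each $i$ contributes at most $C\log(2m)$, which proves \eqref{eq:var}.

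\emph{Step 4: chaining.}
For an event $E$ and $a=\E[\xi|E]$, we have $e^{\|a\|^2}\le\E[e^{\langle a,\xi\rangle}|E]\le e^{\|a\|^2/2}/\Prob(E)$. Hence $\E\|\E[\xi|\PP_t]\|^2\le2H_t$. Since $\yy^0$ is deterministic,
\[
\E\sum_i\xi_if_i(\yy)=\sum_{t\ge1}\E\sum_i\E[\xi_i|\PP_t]\big(f_i(\yy^t)-f_i(\yy^{t-1})\big)
\le\sum_{t\ge1}\sqrt{2H_t}\big(\sqrt{V_t}+\sqrt{V_{t-1}}\big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:ent} and \eqref{eq:var} conclude the proof.
\end{proof}

\begin{lemma}\label{lem:W}
For a Hilbertian cost, $\E\Delta_W\le R_W$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:basic} and \eqref{eq:lift}, each section equals $-6M\max_j\langle\varphi(x),-\psi(b_j,w_j)\rangle$ up to a constant. Lemma \ref{lem:max} and \eqref{eq:sym} show that Proposition \ref{prop:red} applies with $L=CM\sqrt{m\log(2m)}$. We also have $\Delta_W\le M$.
\end{proof}

\subsection{The entropic losses}

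\begin{lemma}[Bound free of the batch size]\label{lem:ent1}
For a Hilbertian cost and $\eps>0$, $\E\Delta_{W_\eps}\le CMe^{CM/\eps}/\sqrt n$.
\end{lemma}

\begin{proof}
Set $\mu=M/\eps$, and let $\kappa$ denote quantities of the form $Ce^{C\mu}$. Write $u=(c(x,b_j)/\eps)_j\in[0,\mu]^m$. Rows of matrices carry a single index.

\emph{Step 1: decomposition of a section.}
Let $Q$ be the optimal matrix in \eqref{eq:W} for $((x,Z),B)$ when the first row of costs is replaced by zero. It does not depend on $x$. It has the form $Q_{ij}=e^{f_i+g_j-c_{ij}/\eps}$, and the column constraints force $g$ to have oscillation at most $\mu$. Hence $Q$ belongs to the set $\mathcal Q$ of doubly stochastic matrices with entries in $[e^{-2\mu}/m,e^{2\mu}/m]$.

By the form of $Q$, the section divided by $\eps$ equals, up to a constant,
\[
\min_{P\in\mathcal D_m}\Big\{\langle P_1,u\rangle+\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}}\Big\}.
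\]
Set $q_j=Q_{1j}e^{-u_j}/\langle Q_1,e^{-u}\rangle$. We dualize the column constraints with multipliers $z$ and use $\sum_jz_j=\sum_i\langle Q_i,z\rangle$. The minimum becomes $-\log\langle Q_1,e^{-u}\rangle+F(u,Q)$, where
\begin{equation}\label{eq:dual}
F(u,Q)=\max_{z\in\R^m}\Big\{\langle Q_1,z\rangle-\log\langle q,e^z\rangle-\sum_{i\ge2}\big(\log\langle Q_i,e^z\rangle-\langle Q_i,z\rangle\big)\Big\}.
\end{equation}
The first term is an $e^\mu$-Lipschitz function of a convex combination of the functions $e^{-c(x,b)/\eps}$. As $B$ and $Q$ vary, it has complexity $\Rad_r\le6\mu e^\mu\sqrt r$. It remains to treat $F$.

\emph{Step 2: the multipliers are small.}
Let $T$ be the matrix $Q$ with its first row replaced by $q$. Its entries lie in $[e^{-3\mu}/m,e^{3\mu}/m]$. Its column sums $\rho_j$ satisfy $\rho_j\ge e^{-3\mu}$ and $|\rho_j-1|\le\tau:=\mu e^{3\mu}/m$. A maximizer in \eqref{eq:dual} can be shifted so that $\min_jz_j=0$, and it satisfies
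\begin{equation}\label{eq:foc}
e^{-z_j}=\sum_i\frac{T_{ij}}{\langle T_i,e^z\rangle}.
\end{equation}
Comparing two columns gives $z_j\le6\mu$. With $s=\frac1m\sum_j(e^{z_j}-1)$, we have
\[
1+e^{-3\mu}s\le\langle T_i,e^z\rangle\le1+e^{3\mu}s.
\]
At a column where $z_j=0$, equation \eqref{eq:foc} gives $1+e^{-3\mu}s\le1+\tau$, so $s\le e^{3\mu}\tau$. At any column it then gives $z_j\le e^{3\mu}s+\log(1/\rho_j)\le2e^{6\mu}\tau$. We may therefore restrict \eqref{eq:dual} to $z\in[0,\omega]^m$, where $\omega=\min\{6\mu,2\mu e^{9\mu}/m\}$.

\emph{Step 3: contraction.}
For a probability vector $a$, write $\log\langle a,e^z\rangle=\log(1+\langle a,e^z-1\rangle)$. For $z\in[0,\omega]^m$, the derivative of this expression in $a_j$ lies between $z_je^{-\omega}$ and $e^{z_j}-1$. It is thus at most $\omega e^\omega$, and it differs from $z_j$ by at most $\omega^2e^\omega$. Also, for two pairs $(u,Q)$ and $(u',Q')$,
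\[
\|q-q'\|_1\le2e^\mu\big(\|Q_1-Q_1'\|_1+\|u-u'\|_\infty\big).
\]
With entrywise norms, we deduce
\begin{align*}
|F(u,Q)-F(u',Q')|&\le\frac{\kappa\mu}m\Big(\|u-u'\|_\infty+\|Q_1-Q'_1\|_1+\frac1m\|Q-Q'\|_1\Big)\\
&\le\frac{\kappa\mu}m\big\|(u,\sqrt m\,Q_1,Q)-(u',\sqrt m\,Q'_1,Q')\big\|_2.
\end{align*}
Apply \eqref{eq:vec} with $(B,Q)$ ranging over $\X^m\times\mathcal Q$. Each of the $m$ coordinates of $u$ contributes at most $6\mu\sqrt r$. Each of the $m$ coordinates of $\sqrt m\,Q_1$ contributes at most $e^{2\mu}\sqrt{r/m}$. Each of the $m^2$ entries of $Q$ contributes at most $e^{2\mu}\sqrt r/m$. The total is at most $\kappa m\sqrt r$, so the functions $x\mapsto F(u,Q)$ have complexity at most $\kappa\mu\sqrt r$.

Multiplying by $\eps$ and using \eqref{eq:sym}, we can apply Proposition \ref{prop:red} with $L=\kappa M$.
\end{proof}

The next proof uses Gaussian perturbation as in \citet{appert21}, at a single scale.

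\begin{lemma}[Bound free of the regularization]\label{lem:ent2}
For a Hilbertian cost and all $\eps\ge0$, $\E\Delta_{W_\eps}\le CM(m\log(2m)/n)^{1/4}$.
\end{lemma}

\begin{proof}
By scaling, take $M=1$. The set $\Phi(\X)$ is compact, so by projection and \eqref{eq:stab} we may assume that $\HH$ has finite dimension. For $\yy\in\HH^m$, use in \eqref{eq:W} the costs $6\langle\varphi(a_i),y_j\rangle$ clipped to $[0,1]$. Let $G(\yy)$ be the average of this loss over the batches $X_I$, minus its expectation. By \eqref{eq:lift}, $\Delta_{W_\eps}\le\sup_{\|\yy\|^2\le m}|G(\yy)|$.

Let $\nu_{\yy}=\mathcal N(\yy,\sigma^2\mathrm{Id})$. By \eqref{eq:stab} and the usual bound on Gaussian maxima,
\[
\Big|G(\yy)-\int G\,d\nu_{\yy}\Big|\le12\sigma\sqrt{2\log(2m)}.
\]
For $\lambda>0$ and $\|\yy\|^2\le m$, the Donsker--Varadhan inequality gives
\[
\lambda\int|G|\,d\nu_{\yy}\le\frac m{2\sigma^2}+\log\int e^{\lambda|G|}d\nu_0.
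\]
Bounded differences give $\E e^{\lambda|G(\yy)|}\le2e^{\lambda^2/(8n)}$ for each $\yy\in\HH^m$. Taking expectations and optimizing $\lambda$, we obtain
\[
\E\Delta_{W_\eps}\le12\sigma\sqrt{2\log(2m)}+\sqrt{\frac{m/(2\sigma^2)+\log2}{2n}}.
\]
The choice $\sigma^4=m/(n\log(2m))$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Lemmas \ref{lem:W}--\ref{lem:ent2} and Proposition \ref{prop:red} give $\E\Delta_h\le R_h$ for the three losses.

Say that a variable $T$ has \emph{parameter} $v$ if $\E e^{\lambda T}\le e^{\lambda^2v/8}$ for all real $\lambda$. This implies $\Prob(T>t)\le e^{-2t^2/v}$. A sum of martingale increments with conditional ranges of lengths $\ell_i$ has parameter $\sum_i\ell_i^2$ \citep{mcdiarmid89}.

Each data point belongs to a fraction $m/n$ of the batches. By Proposition \ref{prop:basic}, replacing it changes $\Delta_h$ by at most $M_h/n$. So $T_1=\Delta_h-\E\Delta_h$ has parameter $M_h^2/n$, which proves (i).

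Let $\overline U$ be the average of $h(X_I,Y_J)$ over all pairs of $m$-subsets. Given the data, $T_2=\overline U-U_h(\an,\beta)$ is centered, and it has parameter $M_h^2/n$ for the same reason.

Given both samples, $T_3=\Ut(\an,\bn)-\overline U$ is centered. Reveal the $2km$ indices of the batches one at a time, each batch in random order. Consider two possible values of the next index. Transposing them within the current batch couples the two conditional laws so that the final batches differ in at most one point. Each increment thus has a range of length at most $M_h/(km)$, and $T_3$ has parameter $2M_h^2/(km)$.

For either sign,
\[
\pm\big(\Ut(\an,\bn)-U_h(\alpha,\beta)\big)\le\E\Delta_h+T_1\pm(T_2+T_3).
\]
By successive conditioning, $T_1\pm(T_2+T_3)$ has parameter $2M_h^2(\frac1n+\frac1{km})$. A union bound over the two signs proves (ii).

If $\beta$ is fixed, $U_h(\an,\beta)-U_h(\alpha,\beta)$ is centered with parameter $M_h^2/n$. Adding it to $T_2+T_3$ proves (iii).\qed

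\section{Minimax lower bound}

Covering a random set by small subsets is the idea behind the bound of \citet{eisenstat07} on the VC dimension of unions. Here membership in these subsets must also be detected by a distance, with a constant gap. We obtain the gap from the multiplication property of algebraic geometry codes, which \citet{rubinstein18} used to create distance gaps in another problem.

\subsection{A configuration of points and lines}

\begin{lemma}\label{lem:lines}
Let $m$ be large enough, and set $\gamma=1/22$ and $s=\lfloor\log m/(55\log8)\rfloor$. There are integers $K\in[m,2m]$ and $q\ge8^s$, a set $S$ of $sK$ points, and $qK$ subsets of $S$ of size $s$, called lines, with the following properties.
\begin{enumerate}
\item[(a)] Each point lies on $q$ lines, and two lines share at most one point.
\item[(b)] Points and lines can be represented by distinct Euclidean vectors of squared norm $1+\gamma$, with $\langle x,\ell\rangle=\gamma$ if $x\in\ell$ and $\langle x,\ell\rangle\in[-\gamma,0]$ otherwise.
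\end{enumerate}
\end{lemma}

\begin{proof}
For each $g=11^i$ with $i\ge1$, the tower of \citet{garcia96} contains a function field over $\mathbb F_{121}$ of genus at most $g$ with at least $10g$ rational places. Take the largest such $g$ with $121^{5g}\le m$, so that $121^g\ge m^{1/55}$. Fix distinct rational places $P_0,\dots,P_N$ with $N=8g$.

Let $V_1$ and $V_2$ be the spaces of functions with no pole except at $P_0$, where the order is at most $2g$ and $4g$ respectively. Riemann's inequality gives $\dim V_1\ge g$, so $q:=|V_1|\ge8^s$. We have $\dim V_2\le4g+1$, so $|V_2|\le m$. Products of two elements of $V_1$ lie in $V_2$. A nonzero element of $V_2$ has at most $4g=N/2$ zeros.

Choose $V_0\subset V_1$ of size $s\ge2$. The points are the pairs $(a,b)\in V_0\times V_2$. The lines are the sets $\{(a,ua+v):a\in V_0\}$ for $(u,v)\in V_1\times V_2$. Property (a) holds because we work in a field.

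Represent a point and a line by the indicator vectors, scaled to norm $1$, of
\[
\{(i,a(P_i),b(P_i)):1\le i\le N\}\quad\text{and}\quad\{(i,w,u(P_i)w+v(P_i)):1\le i\le N,\ w\in\mathbb F_{121}\}.
\]
Their inner product is the number of zeros of $ua+v-b$ among $P_1,\dots,P_N$, divided by $11N$. It equals $2\gamma$ if the point is on the line, and it lies in $[0,\gamma]$ otherwise.

Finally, take $\lceil m/|V_2|\rceil$ copies of this configuration in orthogonal subspaces, so that $K=|V_2|\lceil m/|V_2|\rceil$. Append one coordinate, equal to $\sqrt\gamma$ for points and to $-\sqrt\gamma$ for lines.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

If $m$ is below a universal constant, take two points $x,y$ at cost $M$. Then $U_W(\alpha,\delta_y)=M\alpha(\{x\})$, and estimating a Bernoulli mean has minimax error of order $n^{-1/2}$. From now on $m$ is large.

\paragraph{The space.}
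Take the vectors of Lemma \ref{lem:lines}. Add a twin $\bar x$ for each $x\in S$, and two dummy vectors $o$ and $o'$. The added vectors have squared norm $1+\gamma$, and each is orthogonal to all the other vectors. This defines $\X$. The cost is at most $5$ on $\X$, so by rescaling it suffices to treat $M=5$.

Source batches will consist of points, twins and $o$. Target batches will consist of lines and $o'$. For a source $x$ and a target $y$, define the gain $(2+2\gamma)^{p/2}-c(x,y)$. It equals $g_0:=(2+2\gamma)^{p/2}-2^{p/2}>0$ if $x$ is a point on the line $y$. It equals $0$ if $x$ or $y$ is a dummy. In all other cases it lies in $[-g_0,0]$, by concavity of $u\mapsto u^{p/2}$. Thus
\[
W(A,B)=(2+2\gamma)^{p/2}-\Theta(A,B)/m,
\]
where $\Theta$ is the largest total gain of an assignment.

Suppose that $A$ and $B$ together contain at most $m$ non-dummy entries. Then
\begin{equation}\label{eq:match}
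\Theta(A,B)=g_0\times(\text{size of a maximum matching of incident pairs}).
\end{equation}
Indeed, only incident pairs have a positive gain, and there are enough copies of $o'$ to receive all the unmatched non-dummy entries of $A$.

\paragraph{The prior.}
Set $t=\frac12\min\{1,\sqrt{sK/n}\}$. For $\theta\in\{\pm1\}^S$, define
\[
\alpha_\theta(o)=\frac34,\qquad\alpha_\theta(x)=\frac{1+t\theta_x}{8sK},\qquad\alpha_\theta(\bar x)=\frac{1-t\theta_x}{8sK}.
\]
Draw $\theta$ uniformly, and draw a sample from $\alpha_\theta$ of independent size $n'\sim\mathrm{Poisson}(2n)$. Let $\theta'$ be a new draw from the posterior, independent of $\theta$ given the sample.

Given $\theta$, the counts of the atoms are independent Poisson variables. Hence the pairs $(\theta_x,\theta'_x)$ are iid. The two possible laws of the counts at $(x,\bar x)$ have Kullback--Leibler divergence
\[
\frac{nt}{2sK}\log\frac{1+t}{1-t}\le\frac{2nt^2}{sK}\le\frac12.
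\]
By Pinsker's inequality, their total variation distance is at most $1/2$. If $\pi$ is the posterior probability of $\theta_x=1$, it follows that
\[
\rho:=\Prob(\theta_x=1,\theta'_x=-1)=\E\,\pi(1-\pi)\ge\tfrac12\E\min\{\pi,1-\pi\}\ge\tfrac18.
\]
So the set $D=\{x:\theta_x=1,\theta_x'=-1\}$ contains each point independently with probability $\rho\ge1/8$.

\paragraph{The target.}
Let $\Lambda$ be the number of lines contained in $D$, and let $\Lambda_x$ be the number of those that pass through $x$. Let $\beta$ give mass $3/4$ to $o'$ and mass $1/(4\Lambda)$ to each of these lines. If $\Lambda=0$, take $\beta=\delta_{o'}$.

Set $\lambda=q\rho^{s-1}\ge1$. By property (a), given $x\in D$, the variable $\Lambda_x$ is binomial with mean $\lambda$. The Paley--Zygmund inequality gives $\Prob(\Lambda_x\ge\lambda/2)\ge\rho/8$. Since $\E\Lambda=K\rho\lambda$, we also have $\Prob(\Lambda>16K\lambda)\le\rho/16$. So with probability at least $\rho/16\ge1/128$, the lines through $x$ have $\beta$-mass at least $1/(128K)\ge1/(256m)$. For $B\sim\beta^{\otimes m}$, this gives
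\begin{equation}\label{eq:cover}
\Prob(x\text{ lies on a line of }B)\ge\kappa_0:=\frac{1-e^{-1/256}}{128}.
\end{equation}

\paragraph{The gap between the two losses.}
Set $G=U_W(\alpha_{\theta'},\beta)-U_W(\alpha_\theta,\beta)$. Changing the law of one source entry at a time gives
\[
G=\E\Big[\int f\,d(\alpha_\theta-\alpha_{\theta'})\,\Big|\,\theta,\theta'\Big],\qquad f(x)=\Theta((x,Z),B)-\Theta((o,Z),B).
\]
Here $i$ is uniform in $\{1,\dots,m\}$. Given $(i,\theta,\theta')$, the batch $Z$ has $i-1$ entries of law $\alpha_\theta$ and $m-i$ entries of law $\alpha_{\theta'}$, independent of each other and of $B\sim\beta^{\otimes m}$. We have $|f|\le g_0$ and $\|\alpha_\theta-\alpha_{\theta'}\|_1\le t/2$. So the integral, and hence $G$, is at most $g_0t/2$ in absolute value.

Let $E$ be the event that $Z$ and $B$ together contain at most $m-1$ non-dummy entries. Hoeffding's inequality gives $\Prob(E^c)\le e^{-m/4}$. Let $D'\subset D$ be the union of the lines of $B$ that contain no entry of $Z$. On $E$, formula \eqref{eq:match} shows that $f\ge0$, that $f=0$ outside $D$, and that $f=g_0$ on $D'$. Each point of $D$ has mass $t/(4sK)$ under $\alpha_\theta-\alpha_{\theta'}$. Therefore, in all cases,
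\[
\int f\,d(\alpha_\theta-\alpha_{\theta'})\ge g_0t\Big(\frac{|D'|}{4sK}-\mathbf 1_{E^c}\Big).
\]
Under either source law, the points of a line have total mass at most $1/(4m)$. So a given line avoids $Z$ with conditional probability at least $3/4$. By \eqref{eq:cover}, $\E|D'|\ge\frac34\kappa_0sK$. We obtain
\[
\E G\ge g_0t\big(\tfrac3{16}\kappa_0-e^{-m/4}\big).
\]

\paragraph{Conclusion.}
Let $\widehat U$ be an estimator with worst-case risk $\mathcal R$. When $n'\ge n$, apply it to the first $n$ observations. The sample has the same joint law with $\theta'$ as with $\theta$. Since the risk involves a supremum over $\beta$, the triangle inequality gives $\E[G\mathbf 1_{n'\ge n}]\le2\mathcal R$. Chebyshev's inequality gives $\Prob(n'<n)\le2/n\le2/m$. Hence
\[
2\mathcal R\ge g_0t\big(\tfrac3{16}\kappa_0-e^{-m/4}-1/m\big)\ge t/C
\]
for large $m$. Since $sK\ge m\log(2m)/C$, the theorem follows.\qed

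\section{Fixed dimension}

\subsection{Upper bounds in Theorem \ref{thm:dim}}

Shift each section so that it vanishes at $0$. Let $N(\eta)$ be the covering number of the resulting class in supremum norm. We use Dudley's bound
\begin{equation}\label{eq:dudley}
\sqrt r\,\E\|\alpha_r-\alpha\|_{\F_Z}\le C\int_0^{C_d}\sqrt{1+\log N(\eta)}\,d\eta,
\end{equation}
together with two classical estimates \citep[Sections 2.7 and 2.14]{vdv96}. Functions on $[0,1]^d$ that are bounded by $C_d$ and $C_d$-Lipschitz have metric entropy at most $C_d\eta^{-d}$. Those that are also concave have metric entropy at most $C_d\eta^{-d/2}$.

By \eqref{eq:W}, a section is a minimum of functions $\sum_jP_{1j}c(x,b_j)+\text{constant}$. For $p=1$ it is $1$-Lipschitz. For $p=2$ it is $|x|^2$ plus a concave $2\sqrt d$-Lipschitz function. Moreover, moving every $b_j$ by at most $\eta$ changes the shifted section by at most $C_dm\eta$. So for every $\eps\ge0$ and every $Z$,
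\[
\log N(\eta)\le C_d\min\{\eta^{-d/p},\ m\log(2+m/\eta)\}.
\]
Split the integral in \eqref{eq:dudley} at $\eta=(m\log(2m))^{-p/d}$. Since $d>2p$, it is at most $C_d(m\log(2m))^{1/2-p/d}$. Proposition \ref{prop:red} gives the first bound.

Now let $p=1$ and $\eps=0$. A section $f=\min_j\{|\cdot-b_j|+w_j\}$ is $1$-Lipschitz and satisfies $f(b_j)\le w_j$. Hence $f=\min_j\{|\cdot-b_j|+f(b_j)\}$. Set $\rho=m^{-1/d}$. For $\eta\le\rho$, we describe $f$ in three stages.
\begin{enumerate}
\item Choose a function within $\rho$ of $f$ from a fixed net. There are at most $e^{C_dm}$ choices.
\item Round each $b_j$ to a point $b_j'$ of an $\eta$-net of the cube, of size $N_0\le C_dm(\rho/\eta)^d$. The multiset $\{b_j'\}$ has at most $\binom{N_0+m-1}m\le(C_d\rho/\eta)^{dm}$ possible values.
\item Round each $f(b_j')$ to the nearest $w'_j\in\eta\mathbb Z$. Given the first two stages, there are at most $(5\rho/\eta)^m$ choices.
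\end{enumerate}
The function $\min_j\{|\cdot-b_j'|+w_j'\}$ is within $3\eta$ of $f$. So $\log N(3\eta)\le C_dm\log(2\rho/\eta)$ for $\eta\le\rho$. Using $\log N(\eta)\le C_d\eta^{-d}$ at larger scales, the integral in \eqref{eq:dudley} is at most $C_d\rho\sqrt m$. This removes the logarithm.

Section A.5 uses $R_h$ only as a bound on $\E\Delta_h$, which proves the last sentence of the theorem.

\subsection{Lower bound in Theorem \ref{thm:dim}}

We use pairs of nearby atoms, as \citet{bartlett98} do for quantization. The additional difficulty is that a minibatch moves mass between different pairs.

Divide $[0,1]^d$ into $K=2^{Jd}\le m$ cubes of side $\rho=2^{-J}$, with centers $z_a$. The integer $J\ge0$ is chosen at the end. Set $z_a^\pm=z_a\pm(\rho/8)e_1$ and $t=\frac14\sqrt{K/n}$. For $\theta,\sigma\in\{\pm1\}^K$, let $\alpha_\theta(z_a^\pm)=(1\pm t\theta_a)/(2K)$, and let $\beta_\sigma$ be uniform on the points $z_a^{\sigma_a}$.

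Define a reduced cost by
\[
c_\sigma(z_a^\pm,z_b^{\sigma_b})=c(z_a^\pm,z_b^{\sigma_b})-c(z_a^\pm,z_a^{\sigma_a}).
\]
It vanishes if $a=b$. Otherwise, by the triangle inequality, it lies between $\frac12|z_a-z_b|^p$ and $2|z_a-z_b|^p$. Let $V(\theta,\sigma)$ be the minibatch Wasserstein loss between $\alpha_\theta$ and $\beta_\sigma$ for this cost. The subtracted term depends only on the source point. So, with $d_H$ the Hamming distance,
\begin{equation}\label{eq:ham}
U_W(\alpha_\theta,\beta_\sigma)=\Big(\frac\rho4\Big)^p\Big(\frac{1-t}2+\frac{t\,d_H(\theta,\sigma)}K\Big)+V(\theta,\sigma).
\end{equation}

We first bound $V$ by dyadic matching, as in \citet{weed19}. In both batches the cubes are drawn uniformly. Match entries inside dyadic cubes, from the finest level to the coarsest. After level $l$, the expected unmatched fraction is at most $\sqrt{2^{ld}/m}$. Entries matched at level $l-1$ have centers at distance at most $\sqrt d\,2^{1-l}$. Since $d>2p$,
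\[
V(\theta,\sigma)\le\overline V:=2\sum_{l=1}^J(\sqrt d\,2^{1-l})^p\sqrt{2^{ld}/m}\le C_d\,\rho^p\sqrt{K/m}.
\]

Next, a batch from $\alpha_\theta$ can be turned into a batch from $\alpha_{\theta'}$ by switching each entry to the other point of its cube, with conditional probability at most $2t$. If we keep the same assignment, a switch multiplies the reduced cost of that entry by at most $4$. Hence $V(\theta',\sigma)\le(1+6t)V(\theta,\sigma)$, and by symmetry $|V(\theta,\sigma)-V(\theta',\sigma)|\le6t\overline V$.

Given an estimator $\widehat U$, let $\hat\theta$ minimize $\widehat U(\beta_\sigma)-V(\mathbf 1,\sigma)$ over $\sigma$. Comparing with $\sigma=\theta$ in \eqref{eq:ham} gives
\[
\Big(\frac\rho4\Big)^p\frac{t\,d_H(\theta,\hat\theta)}K\le2\sup_\beta|\widehat U(\beta)-U_W(\alpha_\theta,\beta)|+12t\overline V.
\]
If $d_H(\theta,\theta')=1$, the laws of the two samples have divergence $\frac{nt}K\log\frac{1+t}{1-t}\le\frac3{16}$. Their total variation distance is thus at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{tsybakov09} then gives $\max_\theta\E\,d_H(\theta,\hat\theta)\ge K/4$. Therefore
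\[
2\mathcal M(\X,c)\ge t\big(\tfrac14(\rho/4)^p-12\overline V\big).
\]
Let $J$ be the largest integer with $2^{Jd}\le\max\{1,\kappa_dm\}$, where $\kappa_d\in(0,1]$ depends only on $d$. If $J=0$, then $\overline V=0$. Otherwise $K/m\le\kappa_d$. For $\kappa_d$ small enough, $12\overline V\le\frac18(\rho/4)^p$ in both cases. Since $K\ge2^{-d}\kappa_dm$, we conclude that
\[
\mathcal M(\X,c)\ge\frac{K^{1/2-p/d}}{C\sqrt n}\ge\frac{m^{1/2-p/d}}{C_d\sqrt n}.
\]
This completes the proof of Theorem \ref{thm:dim}.\qed

\end{document}
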